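# Exact estimation of linear models with the index of agreement

Claude

*Autonomous unpublished manuscript*

**Abstract**: We solve the problem, posed by Tyralis and Papacharalampous, of fitting a linear model with the loss $L_W$ derived from Willmott's index of agreement. All minimizers are given by one explicit formula, evaluated at a best pattern of signs. With one predictor and $n$ observations, the exact solution takes $O(n\log n)$ operations. With an unrestricted number of predictors, the problem is NP-hard. For every value of the multiple correlation $R$, we find the largest possible distance between the $L_W$ fit and the fit under the norm ratio loss $L_{\mathrm{NR}_2}$. It is asymptotic to $(1-R)^{3/2}/\sqrt2$ standard deviations as $R\to1$. We prove that the estimator is consistent and, under regularity conditions, asymptotically normal. Lastly, we determine the functionals targeted by $L_W$ and by the $L_p$ norm ratio losses. For $p=1$ the target is a conditional quantile whose level is set by the minimum loss.

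**Keywords**: extremum estimation; fractional programming; index of agreement; linear regression; statistical functional

## 1. Introduction

The loss function used to train a model determines what the model predicts. This relationship is well understood for losses that are averages over observations [1]. Several metrics favored in hydrology are not such averages, and each needs its own analysis.

One of them is the index of agreement of Willmott [2]. For predictions $\boldsymbol z$ and observations $\boldsymbol y$ with sample mean $\mu(\boldsymbol y)$ and standard deviation $\sigma(\boldsymbol y)$, the index equals $1-L_W$, where

$$L_W(\boldsymbol z,\boldsymbol y):=\frac{\sum_{i=1}^n(z_i-y_i)^2}{\sum_{i=1}^n\big(|z_i-\mu(\boldsymbol y)|+|y_i-\mu(\boldsymbol y)|\big)^2}\tag{1.1}$$

Tyralis and Papacharalampous [3] showed that the best constant predictions under $L_W$ are $\mu(\boldsymbol y)\pm\sigma(\boldsymbol y)$. They left the linear model open, even with one predictor, and solved the one-predictor problem for a modified loss $L_{\mathrm{NR}_2}$. Their simulations suggested that the two fits merge at high correlation and that the $L_W$ fit is biased at low correlation. They also asked which functional, if any, is identified by the generalization $L_{\mathrm{NR}_p}$.

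Their later work treats the Nash-Sutcliffe loss [4] and multiple regression under the Kling-Gupta loss [5]. Predictors that maximize the concordance correlation coefficient are derived in [6] and [7]. The optimal fits in [5], [6] and [7] are rescaled least squares fits, as is the $L_{\mathrm{NR}_2}$ fit, because those criteria involve only first and second moments. The element-wise absolute values in eq. (1.1) prevent such a reduction. To our knowledge, the minimizers of $L_W$ have been known only for constant predictions. This paper contributes the following:

(i) We determine all minimizers of $L_W$ over any linear model with an intercept, for samples and for distributions (Theorem 1). The estimates $\mu\pm\sigma$ are the case of no predictors. The case of one predictor (Corollary 1) answers the open problem of [3].

(ii) We show that exact estimation takes polynomial time for a fixed number of predictors and is NP-hard in general (Theorem 2).

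(iii) We bound the bias of the $L_W$ fit and its distance from the $L_{\mathrm{NR}_2}$ fit. Both bounds are best possible at every correlation (Theorem 3).

(iv) We extend the consistency result of [3] to linear models and add a central limit theorem (Theorem 4).

(v) We identify the optimal predictions of an unrestricted model under $L_W$ (Theorem 5) and under $L_{\mathrm{NR}_p}$ (Theorem 6). The case $p=1$ is the index of Legates and McCabe [8] with the median as benchmark.

Section 2 fixes the setting and credits the methods that we use. Section 3 states the results, and Section 4 applies them to Gaussian data and to the experiments of [3]. Sections 5 and 6 contain the discussion and conclusions. Appendix A lists the results quoted from the literature, and Appendix B contains the proofs.

## 2. Theoretical background

### 2.1 Samples and distributions

Let $\boldsymbol x\in\mathbb R^k$ be a random vector of predictors and let $y$ be a response with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We write $\langle f,g\rangle:=\mathbb E[fg]$ and $\|f\|^2:=\mathbb E[f^2]$, and we identify random variables that agree almost surely. A sample is the special case in which $\mathbb E$ is the average over $n$ observations.

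We standardize the response and a prediction $z$ by

$$u:=(y-\mu)/\sigma,\qquad w:=(z-\mu)/\sigma\tag{2.1}$$

The two losses of [3] then read

$$L_W=\frac{\|w-u\|^2}{\big\||w|+|u|\big\|^2},\qquad L_{\mathrm{NR}_2}=\frac{\|w-u\|^2}{(\|w\|+1)^2}\tag{2.2}$$

Minimizing either of them on a sample defines an extremum estimator [9].

### 2.2 Linear models

A *linear model* is a closed linear space $\mathcal V$ of square-integrable random variables that contains the constants. The main example is $\{\boldsymbol a^{\mathrm T}\boldsymbol x+b\}$. Another is the space of all square-integrable functions of $\boldsymbol x$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$ and let $R:=\|\Pi u\|$ be the multiple correlation. If $R=1$, then $z=y$ is the only minimizer of both losses. We therefore assume that $R<1$.

The least squares fit is $z_{\mathrm{SE}}=\mu+\sigma\Pi u$. Since $\langle w,u\rangle=\langle w,\Pi u\rangle\le R\|w\|$ for $w\in\mathcal V$, we have

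$$L_{\mathrm{NR}_2}\ge1-\frac{2(1+R)\|w\|}{(\|w\|+1)^2}\ge\frac{1-R}{2}\tag{2.3}$$

For $R>0$, equality holds throughout exactly at

$$z_{\mathrm{NR}_2}=\mu+\sigma\,\Pi u/R\tag{2.4}$$

With one predictor this is the solution in [3]. The same fit appears in [5] and [7].

### 2.3 Ratios and absolute values

Our analysis starts from two established ideas. The first is to minimize a ratio $N/D$ through the differences $N-\ell D$, following Dinkelbach [10]. In classification, ratio metrics similarly lead to optimal rules that depend on the optimal value of the metric [11]. The second is to write a sum of absolute values as a maximum over sign vectors, and to enumerate the relevant vectors through a hyperplane arrangement. Markopoulos et al. [12] used this for $L_1$-norm principal components, which are also tractable in fixed dimension and NP-hard in general.

A *sign variable* is a random variable $s$ with values in $\{-1,1\}$. We set $\operatorname{sign}(0):=1$.

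## 3. Estimation with the index of agreement

Sections 3.1 to 3.3 concern linear models and Section 3.4 concerns unrestricted models. Each statement is proved in Appendix B.

### 3.1 Estimation of a linear model

#### *3.1.1 The general solution*

For a sign variable $s$, define

$$B_s:=\langle\Pi u,s|u|\rangle,\qquad C_s:=\big\|\Pi(s|u|)\big\|^2,\qquad\lambda_s:=\Lambda(B_s,C_s)\tag{3.1}$$

where

$$\Lambda(B,C):=\frac{1-R^2}{1+B+\sqrt{(1+B)^2-(1-C)(1-R^2)}}\tag{3.2}$$

**Theorem 1** (see Proof B.1). *Let $\mathcal V$ be a linear model with $R<1$, and let $\lambda:=\inf_s\lambda_s$.*

*(i) The infimum of $L_W$ over $\mathcal V$ equals $\lambda$. Moreover, $\lambda<1$ and*

$$(1-R)/2\le\lambda\le(1-R)/(1+R)\tag{3.3}$$

*(ii) The minimizers are exactly the predictions*

$$z_W=\mu+\frac{\sigma}{1-\lambda}\,\Pi\big(u+\lambda s|u|\big),\qquad\text{where }\lambda_s=\lambda\tag{3.4}$$

*Each minimizer is obtained from $s=\operatorname{sign}(z_W-\mu)$. A minimizer exists whenever $\mathcal V$ has finite dimension.*

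*(iii) Every minimizer satisfies $P(z_W=\mu,\ y\ne\mu)=0$ and*

$$(\mathbb E[z_W]-\mu)^2+\mathbb V[z_W]=\sigma^2\tag{3.5}$$

Thus the $L_W$ fit is a least squares fit to modified data. The anomaly $y-\mu$ is multiplied by $(1+\lambda)/(1-\lambda)$ where prediction and observation lie on the same side of $\mu$, and is left unchanged elsewhere. When $\mathcal V$ contains only constants, eq. (3.5) reduces to $z_W=\mu\pm\sigma$.

#### *3.1.2 One predictor*

Consider a sample with non-constant $\boldsymbol x=(x_1,\dots,x_n)^{\mathrm T}$, ordered so that $x_1\le\dots\le x_n$. Let $\rho\in(-1,1)$ be its Pearson correlation, so that $R=|\rho|$. Put $v_i:=(x_i-\mu(\boldsymbol x))/\sigma(\boldsymbol x)$ and, for $j=0,\dots,n-1$,

$$\alpha_j:=\frac1n\Big(\sum_{i>j}|u_i|-\sum_{i\le j}|u_i|\Big),\qquad\beta_j:=\frac1n\Big(\sum_{i>j}v_i|u_i|-\sum_{i\le j}v_i|u_i|\Big)\tag{3.6}$$

**Corollary 1** (see Proof B.2). *The minimum of $L_W(a\boldsymbol x+b\mathbf 1,\boldsymbol y)$ over $(a,b)\in\mathbb R^2$ is*

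$$\lambda=\min_{0\le j<n}\Lambda\big(|\rho\beta_j|,\ \alpha_j^2+\beta_j^2\big)\tag{3.7}$$

*The minimizers are exactly*

$$\hat a=\frac{\rho+\varepsilon\lambda\beta_j}{1-\lambda}\,\frac{\sigma(\boldsymbol y)}{\sigma(\boldsymbol x)},\qquad\hat b=\mu(\boldsymbol y)-\hat a\mu(\boldsymbol x)+\frac{\varepsilon\lambda\alpha_j}{1-\lambda}\,\sigma(\boldsymbol y)\tag{3.8}$$

*where $j$ attains the minimum in eq. (3.7) and $\varepsilon\in\{-1,1\}$ satisfies $\varepsilon\rho\beta_j\ge0$.*

After sorting, cumulative sums give all the quantities in eq. (3.6). The total cost is $O(n\log n)$ operations, where we count arithmetic operations, comparisons and square roots.

#### *3.1.3 Several predictors*

**Theorem 2** (see Proof B.3). *Consider the model $\boldsymbol a^{\mathrm T}\boldsymbol x+b$ with $k$ predictors and $n$ observations.*

*(i) For fixed $k$, all minimizing predictions can be found in $O(n^{k+1})$ operations.*

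*(ii) If $k$ is part of the input, it is NP-hard to decide whether $\min L_W\le\ell$ for rational data and rational $\ell$. For each fixed $R_0<1$, this remains true on instances with $R\ge R_0$.*

Unless P = NP, the choice of signs in Theorem 1 therefore cannot be replaced by a general formula that yields the exact minimum in polynomial time.

### 3.2 Bias and distance from the norm ratio fit

For $0<R<1$, define

$$\delta(R):=\min\left\{\frac{(1-R)^2}{1+R^2},\ \frac{(1-R)^3}{4R^2}\right\}\tag{3.9}$$

The first term gives the minimum for $R\le\sqrt2-1$, and the second for $R\ge\sqrt2-1$.

**Theorem 3** (see Proof B.4). *In any linear model with $0<R<1$, every minimizer of $L_W$ satisfies*

$$\|z_W-z_{\mathrm{NR}_2}\|^2\le2\sigma^2\delta(R),\qquad(\mathbb E[z_W]-\mu)^2\le\sigma^2\delta(R)\big(2-\delta(R)\big)\tag{3.10}$$

*For every $R\in(0,1)$, neither bound can be lowered, even for one predictor and distributions supported on three points.*

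For comparison, $\|z_{\mathrm{NR}_2}-z_{\mathrm{SE}}\|=\sigma(1-R)$. All three fits therefore merge as $R\to1$, uniformly over distributions and numbers of predictors. The two agreement fits merge faster, at the rate $(1-R)^{3/2}$. At $R=0.9$ they are less than $0.025\sigma$ apart, whereas $z_{\mathrm{NR}_2}$ and $z_{\mathrm{SE}}$ are $0.1\sigma$ apart.

### 3.3 Consistency and asymptotic normality

Let $\boldsymbol\xi:=(1,\boldsymbol x^{\mathrm T})^{\mathrm T}$ and assume that $\Sigma:=\mathbb E[\boldsymbol\xi\boldsymbol\xi^{\mathrm T}]$ is finite and nonsingular. Write predictions as $z=\mu+\boldsymbol\theta^{\mathrm T}\boldsymbol\xi$, and let $\Theta_0$ be the set of population minimizers $\boldsymbol\theta$. For an independent and identically distributed sample with mean response $\hat\mu$, let $\hat\mu+\hat{\boldsymbol\theta}^{\mathrm T}\boldsymbol\xi$ be any measurably chosen sample minimizer, with loss $\hat\lambda$.

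Theorem 1 provides estimating equations for $\hat{\boldsymbol\eta}:=(\hat{\boldsymbol\theta},\hat\lambda,\hat\mu)$. For $\boldsymbol\eta=(\boldsymbol\theta,\ell,\nu)$, define

$$\boldsymbol\psi_{\boldsymbol\eta}:=\begin{pmatrix}\boldsymbol\xi\big[(1-\ell)\boldsymbol\theta^{\mathrm T}\boldsymbol\xi-(y-\nu)-\ell\operatorname{sign}(\boldsymbol\theta^{\mathrm T}\boldsymbol\xi)|y-\nu|\big]\\(\boldsymbol\theta^{\mathrm T}\boldsymbol\xi)^2-(y-\nu)^2\\y-\nu\end{pmatrix}\tag{3.11}$$

and let $\boldsymbol J(\boldsymbol\theta):=\mathbb E[\boldsymbol\xi\operatorname{sign}(\boldsymbol\theta^{\mathrm T}\boldsymbol\xi)|y-\mu|]$.

**Theorem 4** (see Proof B.5). *(i) Almost surely, $\hat\lambda\to\lambda$ and the distance from $\hat{\boldsymbol\theta}$ to $\Theta_0$ tends to zero.*

*(ii) Suppose in addition that $(\boldsymbol x,y)$ has finite fourth moments, that $P(y=\mu)=0$ and that $\Theta_0=\{\boldsymbol\theta_0\}$. Suppose that $\boldsymbol J$ has a derivative $\Gamma$ at $\boldsymbol\theta_0$ and that $H:=(1-\lambda)\Sigma-\lambda\Gamma$ is nonsingular. With $\boldsymbol\eta_0:=(\boldsymbol\theta_0,\lambda,\mu)$,*

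$$\sqrt n\,(\hat{\boldsymbol\eta}-\boldsymbol\eta_0)\xrightarrow{d}N\big(\mathbf 0,\ A^{-1}\mathbb E[\boldsymbol\psi_{\boldsymbol\eta_0}\boldsymbol\psi_{\boldsymbol\eta_0}^{\mathrm T}]A^{-\mathrm T}\big),\qquad A:=\begin{pmatrix}H&-\boldsymbol g&\boldsymbol h\\2\boldsymbol\theta_0^{\mathrm T}\Sigma&0&0\\\mathbf 0^{\mathrm T}&0&-1\end{pmatrix}\tag{3.12}$$

*where $\boldsymbol g:=\Sigma\boldsymbol\theta_0+\boldsymbol J(\boldsymbol\theta_0)$ and $\boldsymbol h:=\mathbb E[\boldsymbol\xi(1+\lambda\operatorname{sign}(\boldsymbol\theta_0^{\mathrm T}\boldsymbol\xi)\operatorname{sign}(y-\mu))]$.*

If $\boldsymbol x$ takes finitely many values, the conditions on $\boldsymbol J$ and $H$ follow from the others, because Theorem 1(iii) makes $\boldsymbol J$ constant near $\boldsymbol\theta_0$. Section 4.1 verifies all the conditions in a continuous case.

### 3.4 The functionals targeted by agreement losses

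#### *3.4.1 The original index*

Let $m(\boldsymbol x):=\mathbb E[u\mid\boldsymbol x]$ and $\bar m(\boldsymbol x):=\mathbb E[\,|u|\mid\boldsymbol x]$.

**Theorem 5** (see Proof B.6). *Let $\mathcal V$ consist of all square-integrable functions of $\boldsymbol x$, with $R^2=\mathbb E[m^2]<1$. The minimum of $L_W$ is $\lambda=\Lambda(\mathbb E[|m|\bar m],\mathbb E[\bar m^2])$. The minimizers are exactly*

$$z_W(\boldsymbol x)=\mu+\sigma s(\boldsymbol x)\,\frac{|m(\boldsymbol x)|+\lambda\bar m(\boldsymbol x)}{1-\lambda}\tag{3.13}$$

*where $s(\boldsymbol x)$ is the sign of $m(\boldsymbol x)$ if $m(\boldsymbol x)\ne0$, and is either sign otherwise.*

The optimal prediction stays at least $\sigma\lambda\bar m/(1-\lambda)$ away from the climatological mean. It jumps over this gap when the conditional mean crosses $\mu$. With $\mu$ and $\lambda$ held fixed, eq. (3.13) is a functional of the conditional distribution, and the additive loss

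$$S(z,y):=(z-y)^2-\lambda\big(|z-\mu|+|y-\mu|\big)^2\tag{3.14}$$

is strictly consistent for it in the sense of [1].

#### *3.4.2 The $L_p$ norm ratio losses*

Let $1\le p<\infty$. In this subsection we replace the variance assumption by $\mathbb E|y|^p<\infty$. Let $\mu_p$ minimize $\mathbb E|y-t|^p$ over $t$, and let $\sigma_p^p$ be the minimum. Define $u$ and $w$ by eq. (2.1) with $(\mu_p,\sigma_p)$ in place of $(\mu,\sigma)$. The loss proposed in [3] is

$$L_{\mathrm{NR}_p}=\frac{\mathbb E|w-u|^p}{\big((\mathbb E|w|^p)^{1/p}+1\big)^p}\tag{3.15}$$

For $0\le\gamma<1$, define

$$f_\gamma(t,\boldsymbol x):=\mathbb E\big[|t-u|^p\mid\boldsymbol x\big]-\gamma|t|^p,\quad T_\gamma(\boldsymbol x):=\operatorname*{argmin}_{t\in\mathbb R}f_\gamma(t,\boldsymbol x),\quad K(\gamma):=\mathbb E\big[\min_tf_\gamma(t,\boldsymbol x)\big]\tag{3.16}$$

**Theorem 6** (see Proof B.7). *Suppose that $y$ is not almost surely a function of $\boldsymbol x$. Minimize $L_{\mathrm{NR}_p}$ over all functions $w(\boldsymbol x)$ with $\mathbb E|w|^p<\infty$.*

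*(i) For $p=1$, the minimum loss is the unique $\gamma\in(0,1)$ with $K(\gamma)=\gamma$. The minimizers are exactly the functions with $w(\boldsymbol x)\in T_\gamma(\boldsymbol x)$ almost surely. An optimal prediction above $\mu_1$ is a conditional quantile of level $(1+\gamma)/2$. One below $\mu_1$ is a conditional quantile of level $(1-\gamma)/2$.*

*(ii) For $p>1$, suppose also that the distribution of $\boldsymbol x$ has no atoms and that $\mathbb E[y\mid\boldsymbol x]$ is not almost surely equal to $\mu_p$. Then minimizers exist. There is a $\gamma\in(0,1)$ with $K(\gamma)>0$ such that they are exactly the functions satisfying*

$$w(\boldsymbol x)\in T_\gamma(\boldsymbol x)\ \text{almost surely},\qquad\mathbb E|w|^p=\big(K(\gamma)/\gamma\big)^{p/(p-1)}\tag{3.17}$$

*The minimum loss is $\big(\gamma^{-1/(p-1)}+K(\gamma)^{-1/(p-1)}\big)^{1-p}$.*

The target is thus the functional elicited by $|z-y|^p-\gamma|z-\mu_p|^p$, which rewards distance from the benchmark. For $p=2$ one finds $\gamma=K(\gamma)=1-R$ and recovers eq. (2.4).

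## 4. Applications

### 4.1 Gaussian data

The experiments in [3] use skewed data. The following result shows that bias at weak correlation also occurs without skewness.

**Proposition 1** (see Proof B.8). *Let $(x,y)$ be bivariate Gaussian with correlation $\rho$, and consider the model $ax+b$.*

*(i) If $\sqrt2-1\le\rho<1$, the only minimizer of $L_W$ is $z_{\mathrm{NR}_2}$, and Theorem 4(ii) applies.*

*(ii) If $0<\rho\le0.05$, every minimizer is biased. The minimizers come in pairs with equal slopes and opposite biases.*

We do not claim that these two thresholds are optimal.

### 4.2 A check against published fits

Table 3 of [3] reports least squares, $L_{\mathrm{NR}_2}$ and numerically computed $L_W$ lines for three simulated datasets. Let $\Delta$ be the mean training error of the $L_W$ line. Eq. (3.5) requires

$$\hat a_W^2+\Delta^2/\sigma^2(\boldsymbol x)=\hat a_{\mathrm{NR}_2}^2\tag{4.1}$$

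and Theorem 3 requires $1-\hat a_W/\hat a_{\mathrm{NR}_2}\le\delta(R)$.

The first two lines cross at the sample means, and the ratio of their slopes is $R$. Hence $\Delta$ and $R$ can be recovered from the published coefficients. All three datasets give $\mu(\boldsymbol x)=0.6954$, which points to a common predictor sample. We use the first dataset to obtain $\sigma(\boldsymbol x)=1.0874$ from eq. (4.1), and then predict the other two $L_W$ slopes (Table 1). They match the reported values to a relative error of about $10^{-4}$ or less.

Table 1. Quantities derived from the coefficients reported in [3].

| $R$ | $\Delta$ | Reported $\hat a_W$ | $\hat a_W$ from eq. (4.1) | $1-\hat a_W/\hat a_{\mathrm{NR}_2}$ | $\delta(R)$ |
|---|---|---|---|---|---|
| 0.045 | −16.762 | 12.472 | used for $\sigma(\boldsymbol x)$ | 0.371 | 0.910 |
| 0.303 | −4.584 | 20.352 | 20.352 | 0.021 | 0.445 |
| 0.716 | −0.714 | 28.348 | 28.351 | 0.0004 | 0.011 |

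## 5. Discussion

Eq. (3.5) connects the two findings of [3] on constant and linear fits. Both agreement losses force predictions to lie at root mean square distance $\sigma$ from the mean. A constant can meet this requirement only through bias. When $R>0$, the $L_{\mathrm{NR}_2}$ fit meets it entirely through variance. The $L_W$ fit may use both, and Theorem 3 gives the largest share that bias can take.

Theorems 5 and 6 also bear on evaluation. A forecaster who knows the conditional distribution, and is scored by Willmott's index, gains by avoiding near-average predictions. Under the $p=1$ index, that forecaster does best by issuing upper or lower quantiles. A better score on either index therefore need not indicate a better estimate of the conditional mean or median.

Our results cover linear spaces of predictions, including spline and other basis expansions. They do not give the optimal parameters of a nonlinear hydrologic model, although Theorem 5 bounds the population loss that such a model can attain. Theorem 6(ii) does not cover predictors with atoms or the case $p=\infty$.

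## 6. Conclusions

Linear models can be fitted exactly under the original index of agreement. The solution is explicit once a sign pattern is chosen. That choice reduces to sorting for one predictor and is NP-hard in general. The estimator is consistent for the set of population minimizers, and its bias and distance from the $L_{\mathrm{NR}_2}$ fit obey sharp bounds in terms of the multiple correlation. For unrestricted models, $L_W$ and $L_{\mathrm{NR}_p}$ target functionals that are displaced away from the climatological benchmark.

## Appendix A Results quoted from the literature

(a) For fixed $k\ge2$, any $n$ hyperplanes divide $\mathbb R^k$ into $O(n^k)$ open cells, and the arrangement can be constructed in $O(n^k)$ operations [13].

(b) Given positive integers $g_1,\dots,g_r$, it is NP-complete to decide whether $\sum_j\varepsilon_jg_j=0$ for some $\varepsilon_j\in\{-1,1\}$. This is the Partition problem [14].

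(c) Vapnik-Chervonenkis classes have a finite uniform entropy integral, as do classes that are Lipschitz in a bounded Euclidean parameter. This property is preserved by sums and products. With a square-integrable envelope and the usual measurability, it implies the Donsker property. Let $\mathbb E_n$ denote the sample average. If $\{\psi_\eta\}$ is Donsker, $\eta\mapsto\psi_\eta$ is continuous in mean square at $\eta_0$, and $\hat\eta\to\eta_0$ in probability, then $(\mathbb E_n-\mathbb E)(\psi_{\hat\eta}-\psi_{\eta_0})=o_P(n^{-1/2})$ ([15], Chapter 19).

(d) Let $f(t,\boldsymbol x)$ be continuous in $t$ and measurable in $\boldsymbol x$. Its minimizers over a measurable, nonempty, compact-valued correspondence form a correspondence of the same kind, which has a measurable selection. A finite measure without atoms takes every value between zero and its total mass [16].

## Appendix B Proofs

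**Proof B.1** (Theorem 1): Since $\mathcal V$ contains the constants, $z\in\mathcal V$ if and only if $w\in\mathcal V$. Put $N(w):=\|w-u\|^2$ and $D(w):=\||w|+|u|\|^2\ge1$.

*Step 1: The number $\lambda_s$ as a root.* Define

$$q_s(\ell):=(1-\ell)^2-\big\|\Pi(u+\ell s|u|)\big\|^2=(1-C_s)\ell^2-2(1+B_s)\ell+1-R^2\tag{B.1}$$

Because $s|u|$ has norm 1, we have $C_s\le1$ and $|B_s|\le R$. Thus $q_s$ is convex, with $q_s(0)>0\ge q_s(1)$. Its smallest root lies in $(0,1]$ and equals $\lambda_s$ by the quadratic formula. In particular, $q_s>0$ on $[0,\lambda_s)$.

The denominator in eq. (3.2) is at most $2(1+R)$, so $\lambda\ge(1-R)/2$. For $s=\operatorname{sign}(u)$ we have $q_s(\ell)=(1-\ell)^2-(1+\ell)^2R^2$, so $\lambda_s=(1-R)/(1+R)$. This proves eq. (3.3). For $s\equiv1$, the variable $\Pi(u+|u|)$ has mean $\mathbb E|u|>0$. Hence $q_s(1)<0$, and $\lambda<1$.

*Step 2: An identity.* For $0\le\ell<1$, put $w_{s,\ell}:=\Pi(u+\ell s|u|)/(1-\ell)$. Expanding the squares gives

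$$N(w)-\ell D(w)=(1-\ell)(\|w\|^2+1)-2\langle w,u\rangle-2\ell\langle|w|,|u|\rangle$$

For $w\in\mathcal V$ and any $s$, completing the square gives

$$N(w)-\ell D(w)=(1-\ell)\|w-w_{s,\ell}\|^2+\frac{q_s(\ell)}{1-\ell}-2\ell\,\big\langle|w|-sw,\,|u|\big\rangle\tag{B.2}$$

The last inner product is nonnegative, and it vanishes for $s=\operatorname{sign}(w)$.

*Step 3: The infimum.* Take $s=\operatorname{sign}(w)$. The right side of eq. (B.2) is positive for every $\ell<\lambda_s$, so

$$L_W(w)\ge\lambda_{\operatorname{sign}(w)}\ge\lambda\tag{B.3}$$

Conversely, take any $s$ with $\lambda_s<1$, and set $\ell=\lambda_s$ and $w=w_{s,\lambda_s}$. The right side of eq. (B.2) is then at most zero. Together with $q_s(\lambda_s)=0$, this gives

$$L_W(w_{s,\lambda_s})\le\lambda_s,\qquad\|w_{s,\lambda_s}\|=1\tag{B.4}$$

Hence $\inf L_W=\lambda$, and every prediction in eq. (3.4) is a minimizer. The infimum is approached on the unit sphere of $\mathcal V$. By continuity, it is attained if $\mathcal V$ has finite dimension.

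*Step 4: All minimizers.* Let $w$ be a minimizer and let $s$ be any sign variable with $sw=|w|$. At $\ell=\lambda$, eq. (B.2) expresses zero as the sum of two nonnegative terms. Therefore $w=w_{s,\lambda}$ and $q_s(\lambda)=0$, so $\lambda_s=\lambda$. This proves (ii). By eq. (B.4) we have $\|w\|=1$, which is eq. (3.5).

On the event $\{w=0\}$ we may take $s=1$ throughout or $s=-1$ throughout. Both choices give the same $w$, and $\lambda>0$. Hence $\Pi(|u|\mathbb 1_{\{w=0\}})=0$. Taking the inner product with the constant 1 gives $\mathbb E[|u|\mathbb 1_{\{w=0\}}]=0$, which completes (iii). ■

**Proof B.2** (Corollary 1): Let $s^{(j)}_i=-1$ for $i\le j$ and $s^{(j)}_i=1$ for $i>j$. The sign of an affine function of $x_i$ is monotone in $i$, so it equals $\varepsilon s^{(j)}$ for some $0\le j<n$ and $\varepsilon=\pm1$. By Theorem 1(ii), these sign vectors yield the minimum and all minimizers. Ties among the $x_i$ cause no difficulty, because Theorem 1 admits every sign vector.

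The vectors $\mathbf 1$ and $\boldsymbol v$ form an orthonormal basis of $\mathcal V$. For $s=\varepsilon s^{(j)}$ we therefore have $\Pi u=\rho\boldsymbol v$ and $\Pi(s|u|)=\varepsilon(\alpha_j\mathbf 1+\beta_j\boldsymbol v)$. Thus $B_s=\varepsilon\rho\beta_j$ and $C_s=\alpha_j^2+\beta_j^2$. Since $\Lambda$ is strictly decreasing in $B$, the best values of $\varepsilon$ are those with $\varepsilon\rho\beta_j\ge0$. This gives eq. (3.7), and eq. (3.4) becomes eq. (3.8). ■

**Proof B.3** (Theorem 2):

(i) Corollary 1 covers $k=1$, so let $k\ge2$. Let $w_i=b+\boldsymbol a^{\mathrm T}\boldsymbol x_i$ be a standardized minimizer. A sufficiently small increase of $b$ preserves its sign vector and makes $b$ and all $w_i$ nonzero. Dividing by $b$ shows that this sign vector, or its negative, belongs to a cell of the arrangement $\{\boldsymbol a:1+\boldsymbol a^{\mathrm T}\boldsymbol x_i=0\}$. By Appendix A(a), there are $O(n^k)$ candidates. Evaluating eqs. (3.1) and (3.4) costs $O(n)$ for each.

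(ii) Take a Partition instance $g_1,\dots,g_r$ and a positive integer $h$. Form $2r+3$ observations as follows:

- For each $j=1,\dots,r$, two observations $j^+$ and $j^-$ have responses $1$ and $-1$.
- One observation, labelled $0$, has response $0$.
- Two further observations have responses $h$ and $-h$.

Then $\mu=0$. Let

$$\mathcal V:=\Big\{\boldsymbol v\in\mathbb R^{2r+3}:\ v_{j^+}=v_{j^-}\text{ for all }j,\quad\sum_jg_j(v_{j^+}-v_0)=0\Big\}$$

This space contains $\mathbf 1$. Completing $\mathbf 1$ to a rational basis gives the predictors in polynomial time.

The part of $u$ on the last two observations lies in $\mathcal V$, and the rest of $u$ is orthogonal to $\mathcal V$. Hence $\Pi u$ is that part, $R^2=h^2/(h^2+r)$, and $B_s\le R^2$ for all $s$. By eq. (3.2),

$$\lambda_s\ge\ell:=\frac{1-R^2}{2(1+R^2)}$$

with equality if and only if $B_s=R^2$ and $C_s=1$.

The first condition says that $s$ agrees with the sign of $y$ on the last two observations, whose coordinates are unconstrained in $\mathcal V$. The second says that $s|u|\in\mathcal V$, that is, $s_{j^+}=s_{j^-}$ for all $j$ and $\sum_jg_js_{j^+}=0$. Thus $\min L_W\le\ell$ if and only if the Partition instance is solvable. Taking $h$ to be a sufficiently large fixed multiple of $r$ ensures that $R\ge R_0$. ■

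**Proof B.4** (Theorem 3): Let $w$ be a standardized minimizer and $s=\operatorname{sign}(w)$. Put $e:=\Pi u/R$ and $c:=\langle w,e\rangle$. Both $w$ and $e$ have norm 1, and $e$ is orthogonal to the constants. Therefore

$$\|w-e\|^2=2(1-c),\qquad(\mathbb E w)^2\le1-c^2$$

The last inequality is an equality when $\dim\mathcal V=2$. Since $\delta(R)<1$, it suffices to prove that $1-c\le\delta(R)$, and that this is sharp for one predictor.

*Step 1: The bound.* We have $q_s(\lambda)=0\le q_{-s}(\lambda)$ and $q_{-s}(\lambda)-q_s(\lambda)=4\lambda B_s$. Hence $B_s\ge0$. Eq. (3.4) reads

$$(1-\lambda)w-Re=\lambda\,\Pi(s|u|)$$

Its inner product with $e$ is $(1-\lambda)c-R=\lambda B_s/R$, so

$$(1-\lambda)c\ge R\tag{B.5}$$

Its squared norm is $(1-\lambda)^2-2(1-\lambda)Rc+R^2=\lambda^2C_s\le\lambda^2$. Rearranging gives

$$1-Rc\le\frac{1-R^2}{2(1-\lambda)},\qquad\text{with equality if }C_s=1\tag{B.6}$$

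By eq. (B.5), $1/(1-\lambda)\le c/R$. Inserting this in eq. (B.6) gives $c\ge2R/(1+R^2)$, that is, $1-c\le(1-R)^2/(1+R^2)$.

By eq. (3.3), we also have $1/(1-\lambda)\le(1+R)/(2R)$. Inserting this instead gives

$$R(1-c)\le\frac{(1-R)(1+R)^2}{4R}-(1-R)=\frac{(1-R)^3}{4R}$$

Together these show that $1-c\le\delta(R)$.

*Step 2: Sharpness.* Fix $R\in(0,1)$ and put $B_0:=\max\{0,(1+R)^2/2-1\}$. Then $B_0<R$. For $B\in(B_0,R)$, let $\kappa:=\sqrt{1-B^2/R^2}$ and

$$y=\begin{cases}(1+B)/\kappa&\text{with probability }\kappa^2/(2(1+B))\\-(1-B)/\kappa&\text{with probability }\kappa^2/(2(1-B))\\0&\text{otherwise}\end{cases}\qquad\qquad x:=|y|$$

The first two probabilities sum to $\kappa^2/(1-B^2)<1$. Direct computation gives $\mathbb Ey=0$, $\mathbb Ey^2=1$, $\mathbb Ex=\kappa$ and $\mathbb E[xy]=B$. Thus $u=y$, and the correlation is $B/\sqrt{1-\kappa^2}=R$.

The sign of a minimizer is constant on each support point, so $s|u|$ is one of $\pm u$ and $\pm|u|$. The choices $-u$ and $-|u|$ have $B_s<0$ and are excluded by Step 1. The choice $u$ has $\lambda_s=(1-R)/(1+R)$. The choice $|u|=x$ lies in $\mathcal V$, so it has $C_s=1$, $B_s=B$ and

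$$\lambda_s=\frac{1-R^2}{2(1+B)}$$

This value is the smaller one because $B>B_0$. Hence it equals $\lambda$, and eq. (B.6) holds with equality.

Now let $B\downarrow B_0$. If $B_0=0$, then $\lambda\to(1-R^2)/2$, and eq. (B.6) gives $1-c\to(1-R)^2/(1+R^2)$. If $B_0>0$, then $\lambda\to(1-R)/(1+R)$, and $1-c\to(1-R)^3/(4R^2)$. In both cases the limit is $\delta(R)$. ■

**Proof B.5** (Theorem 4):

(i) Consider the numerator and denominator of the sample loss, each divided by $n$. Apart from the term $2\mathbb E_n[|\boldsymbol\theta^{\mathrm T}\boldsymbol\xi||y-\hat\mu|]$, they are quadratic polynomials in $\boldsymbol\theta$ whose coefficients converge almost surely.

Replacing $\hat\mu$ by $\mu$ changes that term by at most $2|\hat\mu-\mu|\,|\boldsymbol\theta|\,\mathbb E_n|\boldsymbol\xi|$. The resulting function converges almost surely at all rational $\boldsymbol\theta$. Its Lipschitz constant is at most $2\mathbb E_n[|\boldsymbol\xi||y-\mu|]$, which stays bounded. The limiting denominator is at least $\sigma^2$. Hence, almost surely, the sample loss converges to the population loss uniformly on compact sets.

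For large $n$ the sample multiple correlation is below 1, so Theorem 1 applies to the sample. By eq. (3.5), $\hat{\boldsymbol\theta}^{\mathrm T}\mathbb E_n[\boldsymbol\xi\boldsymbol\xi^{\mathrm T}]\hat{\boldsymbol\theta}$ equals the sample variance of $y$. Thus $\hat{\boldsymbol\theta}$ stays bounded. Uniform convergence now implies that every limit point of $\hat{\boldsymbol\theta}$ lies in $\Theta_0$ and that $\hat\lambda\to\lambda$.

(ii) Eqs. (3.4) and (3.5) give $\mathbb E\boldsymbol\psi_{\boldsymbol\eta_0}=\mathbf 0$ and, for large $n$, $\mathbb E_n\boldsymbol\psi_{\hat{\boldsymbol\eta}}=\mathbf 0$. Theorem 1(iii) and $P(y=\mu)=0$ imply that $P(\boldsymbol\theta_0^{\mathrm T}\boldsymbol\xi=0)=0$.

Near $\boldsymbol\eta_0$, the functions $\boldsymbol\psi_{\boldsymbol\eta}$ are bounded by a multiple of $|\boldsymbol\xi|^2+y^2$, which is square integrable. By dominated convergence, they are continuous in mean square at $\boldsymbol\eta_0$. They are sums and products of Lipschitz families and the Vapnik-Chervonenkis class $\{\operatorname{sign}(\boldsymbol\theta^{\mathrm T}\boldsymbol\xi)\}$. With $\boldsymbol\Psi(\boldsymbol\eta):=\mathbb E\boldsymbol\psi_{\boldsymbol\eta}$, part (i) and Appendix A(c) give

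$$\boldsymbol\Psi(\hat{\boldsymbol\eta})=-\mathbb E_n\boldsymbol\psi_{\boldsymbol\eta_0}+o_P(n^{-1/2})\tag{B.7}$$

As $(\boldsymbol\theta,\nu)\to(\boldsymbol\theta_0,\mu)$, dominated convergence also gives

$$\mathbb E[\boldsymbol\xi\operatorname{sign}(\boldsymbol\theta^{\mathrm T}\boldsymbol\xi)|y-\nu|]=\boldsymbol J(\boldsymbol\theta)-(\nu-\mu)\,\mathbb E[\boldsymbol\xi\operatorname{sign}(\boldsymbol\theta_0^{\mathrm T}\boldsymbol\xi)\operatorname{sign}(y-\mu)]+o(|\nu-\mu|)$$

Therefore $\boldsymbol\Psi$ is differentiable at $\boldsymbol\eta_0$, with derivative $A$.

It remains to show that $A$ is invertible. The function $\boldsymbol\theta\mapsto\boldsymbol\theta_0^{\mathrm T}\boldsymbol J(\boldsymbol\theta)$ is maximal at $\boldsymbol\theta_0$. Hence $\boldsymbol\theta_0^{\mathrm T}\Gamma=\mathbf 0^{\mathrm T}$ and $\boldsymbol\theta_0^{\mathrm T}H=(1-\lambda)\boldsymbol\theta_0^{\mathrm T}\Sigma$. Suppose that $A$ annihilates $(\boldsymbol d_1,d_2,d_3)$. The last two rows give $d_3=0$ and $\boldsymbol\theta_0^{\mathrm T}\Sigma\boldsymbol d_1=0$. Multiplying the first block row by $\boldsymbol\theta_0^{\mathrm T}$ then gives $d_2\,\boldsymbol\theta_0^{\mathrm T}\boldsymbol g=0$. Since $\boldsymbol\theta_0^{\mathrm T}\boldsymbol g\ge\sigma^2$, we obtain $d_2=0$. Finally, $H\boldsymbol d_1=\mathbf 0$ forces $\boldsymbol d_1=\mathbf 0$.

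Eq. (B.7) now gives $\hat{\boldsymbol\eta}-\boldsymbol\eta_0=O_P(n^{-1/2})$, and then $\hat{\boldsymbol\eta}-\boldsymbol\eta_0=-A^{-1}\mathbb E_n\boldsymbol\psi_{\boldsymbol\eta_0}+o_P(n^{-1/2})$. The central limit theorem yields eq. (3.12). ■

**Proof B.6** (Theorem 5): Here $\Pi$ is conditional expectation given $\boldsymbol x$. By eq. (B.3) and Theorem 1, it suffices to consider sign variables that are functions of $\boldsymbol x$. For these, $\Pi(s|u|)=s\bar m$. Thus $C_s=\mathbb E[\bar m^2]$ does not depend on $s$, and

$$B_s=\mathbb E[sm\bar m]\le\mathbb E[|m|\bar m]$$

Because $\bar m\ge|m|$, equality holds exactly when $sm=|m|$ almost surely. Since $\Lambda$ is strictly decreasing in $B$, these are the optimal sign variables, and eq. (3.4) becomes eq. (3.13).

Up to a term free of $z$, the conditional expectation of eq. (3.14) is $\sigma^2[(1-\lambda)w^2-2wm-2\lambda|w|\bar m]$. Minimizing separately over $w\ge0$ and $w\le0$ gives exactly the values in eq. (3.13). ■

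**Proof B.7** (Theorem 6):

*Step 1: The pointwise problem.* Use a regular conditional distribution and put $\tau(\boldsymbol x):=\mathbb E[|u|^p\mid\boldsymbol x]^{1/p}$. For almost every $\boldsymbol x$, the function $f_\gamma(t,\boldsymbol x)$ is continuous in $(t,\gamma)$. Suppose that $|t|\ge\tau$ and $f_\gamma(t,\boldsymbol x)\le f_\gamma(0,\boldsymbol x)=\tau^p$. Minkowski's inequality gives

$$(|t|-\tau)^p\le\gamma|t|^p+\tau^p\le(\gamma^{1/p}|t|+\tau)^p$$

Hence $T_\gamma(\boldsymbol x)$ is nonempty and compact, and

$$|t|\le2\tau(\boldsymbol x)/(1-\gamma^{1/p})\qquad\text{for }t\in T_\gamma(\boldsymbol x)\tag{B.8}$$

Since $\mathbb E\tau^p=1$, the function $K$ is finite, nonincreasing and locally Lipschitz on $[0,1)$. We have $K(0)>0$, because $y$ is not a function of $\boldsymbol x$. By the definition of $K$, every admissible $w$ satisfies

$$\mathbb E|w-u|^p\ge\gamma\,\mathbb E|w|^p+K(\gamma)\tag{B.9}$$

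Equality holds if and only if $w(\boldsymbol x)\in T_\gamma(\boldsymbol x)$ almost surely. Such functions exist by Appendix A(d), and they are admissible by eq. (B.8).

*Step 2: Behavior near $\gamma=1$.* Let $s:=\operatorname{sign}(\mathbb E[u\mid\boldsymbol x])$. Applying eq. (B.9) to $w=Ms$, with $M>0$, gives

$$\lim_{\gamma\uparrow1}K(\gamma)\le\mathbb E|M-su|^p-M^p=M^{p-1}\big(-p\,\mathbb E[su]+o(1)\big)\qquad(M\to\infty)$$

The expansion follows by differentiating $\mathbb E|1-hsu|^p$ at $h=0$. Since $\mathbb E[su]=\mathbb E|\mathbb E[u\mid\boldsymbol x]|$, the limit of $K$ is at most $0$ when $p=1$. Under the assumptions of (ii), it is $-\infty$.

*Step 3: The case $p=1$.* By Steps 1 and 2, $K(\gamma)-\gamma$ has exactly one zero in $(0,1)$. At that zero, eq. (B.9) states that $L_{\mathrm{NR}_1}\ge\gamma$, with the asserted cases of equality.

If $t\in T_\gamma(\boldsymbol x)$ is positive, then $t$ also minimizes $\mathbb E[|t'-u|\mid\boldsymbol x]-\gamma t'$ over $t'\in\mathbb R$. Indeed, this function dominates $f_\gamma$ and agrees with it at $t$. Its one-sided derivatives show that its minimizers are the conditional quantiles of level $(1+\gamma)/2$. Negative $t$ is treated symmetrically.

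*Step 4: A lower bound for $p>1$.* Let $\gamma_1\in(0,1)$ be the first zero of $K$. On $(0,\gamma_1]$, put $G(\gamma):=(K(\gamma)/\gamma)^{p/(p-1)}$. For $0<\gamma<\gamma_1$ and $d\ge0$, Hölder's inequality gives

$$(d+1)^p\le\big(\gamma d^p+K(\gamma)\big)\big(\gamma^{-1/(p-1)}+K(\gamma)^{-1/(p-1)}\big)^{p-1}$$

with equality exactly when $d^p=G(\gamma)$. Take $d^p=\mathbb E|w|^p$ and combine this with eq. (B.9). We obtain

$$L_{\mathrm{NR}_p}\ge\big(\gamma^{-1/(p-1)}+K(\gamma)^{-1/(p-1)}\big)^{1-p}$$

with equality exactly under eq. (3.17). It remains to find a $\gamma<\gamma_1$ for which eq. (3.17) has a solution.

*Step 5: Attainment.* By Appendix A(d), $T_\gamma$ has measurable selections $w_\gamma^-$ and $w_\gamma^+$ of smallest and largest absolute value. Put $D_\pm(\gamma):=\mathbb E|w_\gamma^\pm|^p$.

If $\gamma'\to\gamma$, every limit point of elements of $T_{\gamma'}(\boldsymbol x)$ lies in $T_\gamma(\boldsymbol x)$. By eq. (B.8) and Fatou's lemma, $D_+$ is therefore upper semicontinuous and $D_-$ is lower semicontinuous. Consequently, the sets $\{D_+\ge G\}$ and $\{D_-\le G\}$ are closed in $(0,\gamma_1]$.

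These two sets cover the interval. The first contains $\gamma_1$. The second contains all small $\gamma$, because $G(\gamma)\to\infty$ as $\gamma\downarrow0$ while $D_-$ stays bounded. By connectedness, some $\gamma$ satisfies

$$D_-(\gamma)\le G(\gamma)\le D_+(\gamma)$$

This $\gamma$ is not $\gamma_1$, since $D_-(\gamma_1)=0$ would give $K(\gamma_1)=\mathbb E|u|^p=1$.

The measure $E\mapsto\mathbb E[(|w_\gamma^+|^p-|w_\gamma^-|^p)\mathbb 1_{\{\boldsymbol x\in E\}}]$ has no atoms. Hence it takes the value $G(\gamma)-D_-(\gamma)$ on some set $E$. The function equal to $w_\gamma^+$ on $E$ and to $w_\gamma^-$ elsewhere satisfies eq. (3.17). ■

**Proof B.8** (Proposition 1): We may take $x$ and $y=u$ to be standard normal, with density $\varphi$. The function $\bar m$ is continuous and even, and

$$\bar m(x)\le(1-\rho^2+\rho^2x^2)^{1/2}\le e^{x^2/2}$$

Hence $2\bar m\varphi\le\sqrt{2/\pi}<1$.

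Let $w=cx+b$ be a minimizer. By eq. (B.5), $(1-\lambda)c\ge\rho>0$. Put $t:=b/c$. Taking expectations in eq. (3.4) gives $(1-\lambda)b=\lambda\int_{-t}^t\bar m\varphi$. Therefore

$$\rho|t|\le(1-\lambda)|b|\le\lambda\sqrt{2/\pi}\,|t|\tag{B.10}$$

(i) For $\rho\ge\sqrt2-1$, eq. (3.3) gives $\lambda\le\rho$. Eq. (B.10) then forces $b=0$, and eq. (3.5) gives $w=x$. Near $(b,c)=(0,1)$,

$$\boldsymbol J=\Big(\int_{-t}^t\bar m\varphi,\ \ 2\int_{|t|}^\infty x\bar m(x)\varphi(x)\,dx\Big)^{\mathrm T}$$

Thus $\Gamma=\operatorname{diag}(2\bar m(0)\varphi(0),0)$. Since $1-\lambda\ge\rho\ge\lambda$, the matrix $H$ is positive definite.

(ii) An unbiased minimizer would have to be $w=x$. Write $u=\rho x+\sqrt{1-\rho^2}\,x'$, with $x'$ standard normal and independent of $x$. Then $\mathbb E|xu|\le\rho+2/\pi$. For $\rho\le0.05$, the loss of $w=x$ is therefore

$$\frac{1-\rho}{1+\mathbb E|xu|}\ge\frac{0.95}{1.05+2/\pi}>0.56$$

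The constant $w=1$ has loss $1/(1+\sqrt{2/\pi})<0.56$. Hence every minimizer has $b\ne0$. The symmetry $(x,u)\mapsto(-x,-u)$ shows that $cx+b$ and $cx-b$ have the same loss. ■
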